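# When One Policy Iteration Beats Two: Sharp Penalty Thresholds for Neural-Network Estimation of Dynamic Discrete Choice Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neural-Network Efficient Estimator (NNES) of Nguyen [2026] fits a value network by maximizing the likelihood minus $\omega_n$ times a Bellman penalty, and then iterates on the policy. We ask what the iteration does when the network is large enough to fit individual choices. We derive the leading bias with no restriction on network size, in models whose dimension may grow with the sample size $n$. The bias is a single explicit vector multiplied by 0 after one policy iteration, by 1 after any fixed larger number, and by 2 if the policy in the penalty is not held fixed. When the penalty covers the observed states, one iteration is efficient if $\omega_n\gg n^{1/4}$, whereas two or more require $\omega_n\gg n^{1/2}$. Both thresholds are sharp. Between them, a second iteration can turn an efficient estimator into one that is not $\sqrt n$-consistent, although the zero-Jacobian property holds. Two small changes to the algorithm restore the $n^{1/4}$ threshold, and one of them needs no first stage.

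## 1 Introduction

Maximum likelihood estimation of a dynamic discrete choice (DDC) model requires solving a Bellman equation at every trial parameter (Rust [1987]). The nested pseudo-likelihood (NPL) method of Aguirregabiria and Mira [2002] alternates instead between estimation at a fixed policy and policy updates. In single-agent models the policy-iteration map has a zero Jacobian, and extra iterations are regarded as harmless or helpful. All iterates have the same limit law, even under local misspecification (Bugni and Ura [2019]), and later iterates are closer to the maximum likelihood estimator (Kasahara and Shimotsu [2008]). Bugni and Bunting [2021] show that iteration can raise the variance in games, where the zero Jacobian fails.

A second approach imposes the model through a penalty. It goes back to generalized profiling for differential equations (Ramsay et al. [2007]; Qi and Zhao [2010]). Luo and Sang [2025] develop it for structural models as the sieve-based efficient estimator (SEES), whose joint and nested versions share one limit law. The finite-state theorem in the first version of their paper takes $\omega_n/n^2\to\infty$.

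Nguyen [2026] puts a penalized neural network inside the NPL loop and sets $\omega_n\asymp n^\delta$ with $1/4<\delta<1/2$. That paper states the same efficient limit for every number of iterations, and suggests that further iterations might reduce bias. Its main theorem allows only $o(n)$ network weights. Larger networks are treated by cross-fitting, under an assumed convergence rate. Debiased estimators for related problems add an explicit correction to a flexible first stage (van der Laan et al. [2025]; Atchadé and Mukherjee [2026]).

NNES has a feature that neither NPL nor SEES has. Its value function is fitted partly to the observed choices, and the resulting policy is then treated as known in the next iteration. We ask what this feedback does when nothing but the Bellman penalty restrains the network.

The feedback creates an own-observation bias, of the kind found with many moments (Newey and Smith [2004]) or many first-stage covariates (Cattaneo et al. [2019]). The first iteration overfits just as much as the later ones, but its leading bias cancels.

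### 1.1 Contributions

1. **A bias formula for unrestricted networks.** Theorem 1 expands every NNES iterate, and both versions of SEES written for the value function. It assumes no entropy bound, no smoothness in the state and no rate for the value network. The estimators differ only in a scalar that multiplies a common bias vector.

2. **Sharp thresholds.** Corollary 1 gives the penalty each estimator needs, and Theorem 2 shows that the exponents cannot be lowered. In the leading case, throughout Nguyen's range $1/4<\delta<1/2$, one iteration is efficient while two can have error of exact order $n^{-\delta}$.

3. **Two corrections.** The leading bias vanishes at every iteration if the likelihood is left out of the policy update. It also vanishes if the SEES outer criterion subtracts the penalty twice. The second correction needs no initial choice probabilities, outer loop or sample splitting.

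### 1.2 Outline

Sections 2 and 3 define the model and the estimators. Section 4 states the expansion, and Section 5 shows that it is sharp. Section 6 concludes. Proofs are in the appendices.

## 2 Model and Notation

**Environment.** The state lies in a Borel set $\mathcal X\subset\mathbb R^d$. There are $J$ actions, with flow utilities $u_\theta(x)\in\mathbb R^J$ and additive i.i.d. type-I extreme value shocks. The discount factor $\beta\in(0,1)$ and the transition kernels $F_a$ are known. The state space, utilities and transitions may change with $n$, while $J$, $\beta$, the parameter space $\Theta$ and the true value $\theta_0$ do not.

**Operators.** Let $\sigma$ be the softmax map and $FV=(F_aV)_a$. A dot between two vectors is their inner product over actions. For a policy $P$, that is, a measurable map from states to choice probabilities, define

$$\varphi_\theta[P,V]=P\cdot(u_\theta+\beta FV-\log P),\qquad \Lambda_\theta[V]=\sigma(u_\theta+\beta FV).$$

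The Bellman operator is $\mathcal T_\theta V=\varphi_\theta[\Lambda_\theta[V],V]$, which equals the log-sum-exp of $u_\theta+\beta FV$. Its fixed point $V_\theta$ gives $Q_\theta=u_\theta+\beta FV_\theta$ and $P_\theta=\sigma(Q_\theta)$. A star denotes evaluation at $\theta_0$. Put

$$T_P=P\cdot F,\qquad R_P=(I-\beta T_P)^{-1},\qquad B_P=\beta FR_P,\qquad B=B_{P^*}.$$

Exact evaluation of $P$ gives the choice-specific values $Q_{\theta,P}=u_\theta+B_P[P\cdot(u_\theta-\log P)]$. The policy-iteration map is $\Psi_\theta(P)=\sigma(Q_{\theta,P})$.

As is well known, a Bellman residual acts like an addition to flow utility. If $r=V-\varphi_\theta[P,V]$, then

$$u_\theta+\beta FV=Q_{\theta,P}+B_Pr.\tag{1}$$

**Data.** The pairs $(X_i,A_i)$, $i\le n$, are i.i.d., with $X_i\sim\pi$ and $A_i\mid X_i\sim P^*(X_i)$. Let $\mathbb P_n$ be the empirical law of the states, $Y_i\in\mathbb R^J$ the indicator vector of $A_i$, and $\xi_i=Y_i-P^*(X_i)$. The likelihood score is $\psi_i=\xi_i\cdot\nabla_\theta Q_{\theta_0}(X_i)$, with sample mean $\bar\psi$ and variance $\mathcal I$.

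We call $\hat\theta$ *efficient* if it has the expansion of maximum likelihood, $\hat\theta-\theta_0=\mathcal I^{-1}\bar\psi+o_p(n^{-1/2})$.

### 2.1 The Scope of the Zero-Jacobian Property

**Proposition 1 (Perturbation identities).** *For policies $P,P'$, with $\Delta=P-P^*$ and $\partial_j=\partial/\partial\theta_j$,*

$$(B_P-B_{P'})h=B_P[(P-P')\cdot B_{P'}h]=B_{P'}[(P-P')\cdot B_Ph],\tag{2}$$

$$Q_{\theta_0,P}-Q^*=-B_P\,\mathrm{KL}(P\|P^*),\tag{3}$$

$$\partial_jQ_{\theta,P}-\partial_jQ_{\theta,P^*}=B_P[\Delta\cdot\partial_jQ_{\theta,P^*}].\tag{4}$$

*Proof.* See Appendix A.1. □

These identities are standard. Equation (3) is the zero-Jacobian property: a policy error changes the values at second order. By (4), it changes their $\theta$-derivative at first order. That derivative multiplies $\xi_i$ in the score, so a policy error correlated with $\xi_i$ causes bias.

## 3 The Estimators

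Let $\ell_n(\theta,V)=n^{-1}\sum_i\log\Lambda_\theta[V](A_i\mid X_i)$. The penalty is integrated against a probability measure $\mu$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$. We optimize over all of $L^2(\mu)$, which is the closure of the networks of arbitrary width, and we leave the level of $V$ free. Proposition 2 transfers the results to finite networks.

### 3.1 The Frozen Penalty

**Algorithm 1 (NNES).** Start from a policy $P^0$. For $k=1,2,\dots$:

(a) For each $\theta$, let $\hat V_\theta$ maximize

$$\ell_n(\theta,V)-\omega_n\|V-\varphi_\theta[P^{k-1},V]\|^2.\tag{5}$$

(b) Let $\hat\theta^k$ maximize $\ell_n(\theta,\hat V_\theta)$.

(c) Set $P^k=\Lambda_\theta[\hat V_\theta]$ at $\theta=\hat\theta^k$.

**The model update.** A variant replaces (c) by $P^k=\Psi_\theta(P^{k-1})$ at the current estimate. This amounts to one more solution of (5), with the likelihood deleted. We denote the resulting estimates by $\tilde\theta^k$. An update of this kind appears in the cross-fitted algorithm of Nguyen [2026, Appendix H].

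### 3.2 The Full Penalty

Alternatively, let $\hat V_\theta$ maximize

$$\ell_n(\theta,V)-\omega_n\|V-\mathcal T_\theta V\|^2.\tag{6}$$

For a fixed real $\alpha$, let $\hat\theta(\alpha)$ maximize

$$\ell_n(\theta,\hat V_\theta)-\alpha\,\omega_n\|\hat V_\theta-\mathcal T_\theta\hat V_\theta\|^2.$$

The choices $\alpha=0$ and $\alpha=1$ give nested and joint SEES. We propose $\alpha=2$. That criterion is the Lagrangian of the constrained likelihood problem, evaluated at the classical multiplier estimate $2\omega_n(\hat V_\theta-\mathcal T_\theta\hat V_\theta)$ (Hestenes [1969]).

Equation (10) of Nguyen [2026] prints the full penalty, under which the outer loop has no effect and NNES equals $\hat\theta(0)$. Section 5.1 and Appendices A.4 and H of that paper hold the policy fixed. Our results cover both readings.

## 4 Asymptotic Theory

### 4.1 Assumptions and Regularity Conditions

Constants $C$ do not depend on $n$, and $a_n\gg b_n$ means $a_n/b_n\to\infty$.

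**Assumption 1 (Parametric regularity).** *The set $\Theta$ is compact and convex, with $\theta_0$ in its interior. The utilities and their first three $\theta$-derivatives are bounded by $C$, and $\mathcal I\succeq C^{-1}I$. For each $\varepsilon>0$, both $\mathbb E\,\mathrm{KL}(P^*\|P_\theta)$ and $\mathbb E\,\mathrm{KL}(P^*\|\Psi_\theta(P^*))$ are bounded away from zero on $|\theta-\theta_0|\ge\varepsilon$, uniformly in $n$.*

**Assumption 2 (Coverage).** *There is a nonrandom kernel $D$ with $D(x,\mathcal X)\le C$ and $\mu D\le C\mu$ such that $F_aR_P(x,\cdot)\le D(x,\cdot)$ for all $x$, $a$ and $P$.*

**Assumption 3 (Penalty measure).** *One of the following holds.*

- **Design I (fixed).** *The measure $\mu$ is nonrandom, $\pi\le C\mu$, and the transitions have $\mu$-densities $f$ with*
$$\chi_n:=\sup_{x,a}\int f(x'\mid x,a)^2\,\mu(dx')<\infty.$$
*Set $\lambda_n=1+\chi_n(1+\log\chi_n)/n$.*

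- **Design II (sample-based).** *The measure $\mu$ depends only on $X_1,\dots,X_n$, and $\mathbb P_n\le C\mu$. Set $\chi_n=n$ and $\lambda_n=1$.*

**Assumption 4 (Tuning and first stage).** *We have $\omega_n\gg\lambda_n$. In Algorithm 1, $P^0$ is independent of the sample and $\|P^0-P^*\|=o_p(n^{-1/4})$.*

Assumption 2 requires the penalty to cover the states that the agent can reach. It is related to the concentrability conditions of Munos and Szepesvári [2008]. It holds with $D(x,\cdot)=C\mu$ when $\mu$ is nonrandom and the transition densities are bounded.

It also holds, with constants free of the dimension, when $x=(s,z)$, where $s$ has a fixed finite range and $z$ is exogenous with kernel $K$. Take $D$ to be counting measure in $s$ times $\sum_{j\ge0}\beta^jK^{j+1}$, and take $\mu$ uniform in $s$. For Design I, draw $z$ from its stationary law. For Design II, start $z$ at a random observation and run it for $j$ steps with probability $(1-\beta')\beta'^j$, where $\beta<\beta'<1$. Design II needs no densities, so it allows permanent or deterministic covariates.

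The number $\chi_n$ measures how cheaply a network can move one observation's continuation value. It can be exponential in the dimension. With $d$ independent symmetric binary components of autocorrelation $\rho$, it is of order $(1+\rho^2)^d$ in Design I.

### 4.2 The Bias Expansion

Define $g_i\in L^2(\mu)$ by $\langle g_i,h\rangle=\xi_i\cdot(Bh)(X_i)$. This is the direction in which observation $i$ pulls the Bellman residual. The bias vector $b_n$ has coordinates

$$b_{n,j}=\frac1n\sum_{i=1}^n\mathbb E\big[\langle g_i,\ \partial_jP_{\theta_0}\cdot Bg_i\rangle\,\big|\,X_1,\dots,X_n\big].\tag{7}$$

**Theorem 1 (Leading bias).** *Under Assumptions 1–4, $|b_n|\le C\chi_n$. For fixed $k$ and $\alpha$, each estimator satisfies*

$$\hat\theta-\theta_0=\mathcal I^{-1}\Big(\bar\psi+c\,\frac{b_n}{2n\omega_n}\Big)+O_p\Big(\frac{\lambda_n\chi_n}{n\omega_n^2}\Big)+o_p(n^{-1/2}),\tag{8}$$

*with the following multiplier $c$.*

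| Estimator | $c$ |
|---|---|
| NNES with one iteration, $\hat\theta^1$ | $0$ |
| NNES with $k\ge2$ iterations, $\hat\theta^k$ | $1$ |
| NNES with the model update, $\tilde\theta^k$, $k\ge1$ | $0$ |
| Full penalty, $\hat\theta(\alpha)$ | $2-\alpha$ |

*The statements for $k\ge2$ also hold when $P^0$ depends on the sample, provided $\sup_x|P^0(x)-P^*(x)|=o_p(n^{-1/4})$.*

*Proof.* See Appendix B. □

**Intuition.** To first order in $1/\omega_n$, overfitting adds a quadratic form in the prediction errors $Y_i-P_\theta(X_i)$ to the outer criterion. The diagonal of this form is a weighted Brier [1950] score, with weights determined by $B_P$.

If $P$ is frozen, the weights do not depend on $\theta$. The expected Brier score is then stationary at $\theta_0$, and no leading bias arises. Under the full penalty the weights move with $\theta$, which breaks the cancellation. In a second NNES iteration the weights are frozen again, but $P^1$ has been fitted to each $\xi_i$, and the bias enters through (4).

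**Corollary 1 (Sufficient penalties).** *Under Assumptions 1–4, an estimator in Theorem 1 is efficient under the following conditions. In the last column, $\chi_n\asymp n^\kappa$ and $\omega_n\asymp n^\delta$.*

| | Design II | Design I |
|---|---|---|
| $c=0$ | $\omega_n\gg n^{1/4}$ | $\delta>\max\{0,\ \kappa/2-1/4,\ \kappa-3/4\}$ |
| $c\ne0$ | $\omega_n\gg n^{1/2}$ | $\delta>\max\{0,\ \kappa-1/2\}$ |

*Proof.* Substitute $\chi_n$ and $\lambda_n$ in (8). □

### 4.3 Finite Networks

**Proposition 2 (Approximate solutions).** *Suppose that every inner problem, including the model update, is solved to within $o(n^{-2})$ of its supremum, uniformly in $\theta$. Suppose also that every outer criterion is maximized to within $o(n^{-1})$. Then the conclusions of Theorem 1, and of Theorem 2 below, are unchanged. With probability tending to one, all sufficiently wide one-hidden-layer ReLU classes contain such inner solutions.*

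*Proof.* See Appendix C. □

## 5 Sharpness in a Switching-Cost Model

**Model.** The action is $a\in\{-1,1\}$ and the state is $(s,z)$. Here $s$ is the previous action and $z$ is a permanent covariate. Utility is $\theta as/2$, so $\theta$ is a switching cost. The covariate is irrelevant to payoffs, but the network may use it. In the data, $S_i$ is uniform and independent of $Z_i$.

Let $p$ be the logistic function and suppose $\theta_0>0$. Then $\mathcal I=p'(\theta_0)$. Put $\varrho=2p(\theta_0)-1$ and $\gamma=\beta/(1-\beta\varrho)$.

**Designs.** In Design I, $Z_i$ is uniform on $m=m_n$ points and $\mu=\pi$, so $\chi_n=2m$. In Design II, $Z_i$ is uniform on $[0,1]$ and $\mu$ is uniform on $\{-1,1\}\times\{Z_1,\dots,Z_n\}$. There we set $m=n$, and the model does not change with $n$. Let $N_z$ be the number of observations with $Z_i=z$.

**Theorem 2 (Sharp thresholds).** *Assumptions 1–3 hold in this model. Suppose that Assumption 4 holds as well.*

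*(a) Every estimator with $c\ne0$ satisfies*

$$\hat\theta-\theta_0=\mathcal I^{-1}\bar\psi+\big(4c\gamma^3\mathcal I+o_p(1)\big)\frac m{n\omega_n}+o_p(n^{-1/2}).$$

*It is efficient if and only if $\omega_n\gg mn^{-1/2}$.*

*(b) With the oracle start $P^0=P^*$,*

$$\hat\theta^1-\theta_0=\mathcal I^{-1}\bar\psi+\big(6\varrho\gamma^4\mathcal I+o_p(1)\big)\Big(\frac m{n\omega_n}\Big)^2\frac1n\sum_zN_z^2+o_p(n^{-1/2}).$$

*It is efficient if and only if $\omega_n\gg m^{1/2}n^{-1/4}+mn^{-3/4}$.*

*Proof.* See Appendix D. □

Thus every positive threshold exponent in Corollary 1 is attained. In Design II with $\omega_n=n^\delta$ and $1/4<\delta<1/2$,

$$\sqrt n(\hat\theta^1-\theta_0)\xrightarrow{d}\mathcal N(0,\mathcal I^{-1}),\qquad n^\delta(\hat\theta^k-\theta_0)\xrightarrow{p}4\gamma^3\mathcal I>0\quad(k\ge2).$$

The same limits hold in Design I with $m=n$, which takes only about $\log_2n$ binary covariates. Iteration overstates the switching cost, and the coverage of any interval of width $O_p(n^{-1/2})$ around $\hat\theta^k$ tends to zero.

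## 6 Conclusion

When the value network can fit individual choices, the NNES iterates are not asymptotically equivalent. One iteration tolerates a penalty just above $n^{1/4}$, while a second raises the requirement to $n^{1/2}$. The model update and the doubled outer penalty both keep the lower requirement, with no limit on network size.

**Extensions.** We have taken transitions as known, fixed the number of iterations, and integrated the penalty exactly. Proposition 2 does not bound the width or training time needed to reach its tolerance. Estimated transitions, simulated penalties and early stopping remain to be studied.

## A Preliminary Results

### A.1 Proof of Proposition 1

Identity (2) follows from $R_P-R_{P'}=\beta R_P(T_P-T_{P'})R_{P'}$ and the same formula with the outer factors exchanged.

Every coordinate of $Q^*-\log P^*$ equals $V^*$. Hence $V^*-\varphi_{\theta_0}[P,V^*]=\mathrm{KL}(P\|P^*)$, and (1) gives (3).

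Applying (2) to $\partial_jQ_{\theta,P}=\partial_ju_\theta+B_P[P\cdot\partial_ju_\theta]$ gives (4). □

### A.2 Stochastic Bounds

**Notation.** Put

$$t=\frac1{2\omega_n},\qquad\eta=\sqrt{\chi_n/n},\qquad\lambda=\lambda_n,\qquad\zeta=t\eta\sqrt\lambda.$$

Since $\lambda\ge\max(1,\eta^2)$, we have $t\eta^2\le\zeta\le t\lambda\to0$. The $O_p$ term in (8) is $O_p(\zeta^2)$.

We write $a\lesssim b$ or $a=O(b)$ if $|a|\le K_nb$ with probability tending to one, where $K_n=O_p(1)$ does not depend on $\theta$, $P$ or $h$. These bounds therefore apply to data-dependent arguments. The empirical inner product and norm are $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$.

**The envelope.** If a measure $\mu'$ satisfies $\mu'D\le C\mu'$, Jensen's inequality shows that $D$ is bounded on $L^1(\mu')$, $L^2(\mu')$ and $L^\infty(\mu')$. So are $B_P$ and $R_P$, uniformly in $P$, because $|B_Ph|\le CD|h|$ and $|R_Ph|\le|h|+D|h|$.

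In Design I, replace $D$ by $\sum_aF_a(I+D)$, which also satisfies Assumption 2. Then $|Dh(x)|^2\le C\chi_n\|h\|^2$ for every $x$. In Design II this inequality holds at the sample points, since $D(X_i,\cdot)\le n\mathbb P_nD\le Cn\mu$. In both designs $\|g_i\|^2\le C\chi_n$, and hence $|b_n|\le C\chi_n$.

Let $C_0$ be the constant in Assumption 2 for this $D$, and define

$$N=\sum_{j\ge0}(2C_0)^{-j}D^j,\qquad\nu=(\mu+\mathbb P_n)N.$$

Then $\nu$ has bounded mass, $\mu+\mathbb P_n\le\nu$ and $\nu D\le2C_0\nu$. Moreover, $\mathbb E\nu\le C\mu$ in Design I and $\nu\le C\mu$ in Design II. Write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm.

**Predetermined functions.** Call $w:\mathcal X\to\mathbb R^J$ *predetermined* if it is bounded by a constant and is nonrandom (Design I) or depends only on the sampled states (Design II). Let $\tilde\pi=\pi$ in Design I and $\tilde\pi=\mathbb P_n$ in Design II. Define $B^\dagger$ by

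$$\langle B^\dagger w,h\rangle=\int w\cdot Bh\,d\tilde\pi.$$

Since $\tilde\pi D\le C\mu$, we have $\|B^\dagger w\|_\infty\le C\|w\|_\infty$.

**Lemma A.1.** *Fix a predetermined $w$. Uniformly over $h\in L^2(\mu)$ and policies $P$:*

*(a) $\|D|h|\|_\nu\lesssim\sqrt\lambda\|h\|$, with a factor that depends only on the sampled states;*

*(b) $|\langle\xi,B_Ph\rangle_n|\lesssim\eta\|h\|$;*

*(c) $|\langle w,B_Ph\rangle_n-\int w\cdot B_Ph\,d\tilde\pi|\lesssim\eta\|h\|$.*

*Proof.* In Design II all three claims follow from $\nu\le C\mu$. Consider Design I, and let $D_x$ be the $\mu$-density of $D(x,\cdot)$. Then $\|Dh\|_\nu^2\le C\|h\|^2+\langle h,\sum_iW_ih\rangle$, where

$$W_i=\frac1n\int N(X_i,dx)\,D_x\otimes D_x.$$

The $W_i$ are independent and positive semidefinite, with $\operatorname{tr}W_i\le C\chi_n/n$. Also $\mathbb E\sum_iW_i\preceq CI$, because $\pi N\le C\mu$.

We use the matrix Chernoff bound of Tropp [2015, Theorem 7.2.1]. For independent positive semidefinite matrices with $\|W_i\|\le L_0$ and $\mathbb E\sum_iW_i\preceq W$, it gives

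$$\mathbb E\Big\|\sum_iW_i\Big\|\le2\|W\|+L_0\log\frac{2\operatorname{tr}W}{\|W\|}.$$

Apply it to finite-dimensional compressions, with $W$ equal to the mean plus a rank-one projection. Then $1\le\|W\|\le C$ and $\operatorname{tr}W\le C\chi_n$. Monotone convergence yields $\mathbb E\|\sum_iW_i\|\le C\lambda$, which proves (a).

For (b), write

$$\langle\xi,B_Ph\rangle_n=\beta\Big\langle\frac1n\sum_{i,a}\xi_{ia}f(\cdot\mid X_i,a),\ R_Ph\Big\rangle.$$

The first argument does not involve $P$ or $h$. It is an average of independent centered elements of $L^2(\mu)$, so its expected squared norm is at most $C\eta^2$. This proves (b). Part (c) follows in the same way from the centered average of $\sum_aw_a(X_i)f(\cdot\mid X_i,a)$. □

### A.3 The Inner Problem

Set $\iota=0$ for problem (5), with frozen policy $P$. Set $\iota=1$ for problem (6), and there let $P=\Lambda_\theta[V]$. In both cases the penalized residual is $r=V-\varphi_\theta[P,V]$. By (1), the fitted choice-specific values are

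$$q=u_\theta+\beta FV=Q_{\theta,P}+B_Pr.$$

Let $\hat\xi_i=Y_i-\sigma(q(X_i))$. Let $\hat\Sigma$ and $\Sigma$ be the Jacobians of $\sigma$ at $q$ and $Q^*$. Define

$$H(y,y')=\langle y,\hat\Sigma y'\rangle_n-\iota\langle\hat\xi,B_P[y\cdot\hat\Sigma y']\rangle_n,$$

so that $|H(y,y')|\le C\int|y||y'|\,d\nu$.

The outer criterion is $L(\theta)=\ell_n-\alpha\omega_n\|r\|^2$, evaluated at the inner solution, with $\alpha=0$ in Algorithm 1. An overdot denotes $\partial_j$ for a fixed $j$. In $\dot Q_{\theta,P}$ the policy is held fixed.

**Lemma A.2.** *With probability tending to one, the following holds for all $\theta$ and all frozen policies. The inner objective is $\omega_n$-strongly concave in $r\in L^2(\mu)$. Its maximizer is continuously differentiable in $\theta$, and for all $h\in L^2(\mu)$,*

$$\langle r,h\rangle=t\langle\hat\xi,B_Ph\rangle_n,\tag{9}$$

$$\dot q=\dot Q_{\theta,P}+B_P\dot r,\qquad\langle\dot r,h\rangle=-tH(\dot q,B_Ph),\tag{10}$$

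$$\dot L=\langle\hat\xi,\dot Q_{\theta,P}\rangle_n-(1-\alpha)H(\dot q,B_Pr).\tag{11}$$

*Proof.* For two value functions $V,V'$,

$$V-V'=R_{\bar P}(r-r'),\qquad q-q'=B_{\bar P}(r-r'),\tag{12}$$

where $\bar P=P$ if $\iota=0$, and $\bar P=\int_0^1\sigma(q'+s(q-q'))\,ds$ if $\iota=1$. Thus $V\mapsto r$ is bi-Lipschitz on $L^2(\mu)$ and has closed range. The range contains every bounded function, by the contraction mapping theorem, so the map is a bijection.

By (2), (12) and Lemma A.1(a), adding $h$ to $r$ changes $q$ by $B_Ph$, up to $O(\lambda\|h\|^2)$ in $L^1(\nu)$. The derivative of $\ell_n$ in $r$ is therefore $h\mapsto\langle\hat\xi,B_Ph\rangle_n$. Its values at $r$ and $r'$ differ by at most

$$C\|q-q'\|_\nu\|D|h|\|_\nu\lesssim\lambda\|r-r'\|\|h\|.$$

Since $\omega_n\gg\lambda$, strong concavity and (9) follow.

Write (9) as $r=\Phi(\theta,r)$. In Design I, $\Phi$ is continuously differentiable on $\Theta\times L^2(\mu)$, because $F$ maps $L^2(\mu)$ boundedly into bounded functions. In Design II, $\Phi$ takes bounded values and is continuously differentiable on $\Theta\times L^\infty(\mu)$.

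By (2), an infinitesimal change $y$ in $q$ changes $\langle\Phi,h\rangle$ by $-tH(y,B_Ph)$. The bound on $H$ shows that $\partial_r\Phi$ has norm $O(t\lambda)$ in the relevant space. The implicit function theorem then gives differentiability and (10). For $\iota=1$, the formula for $\dot q$ comes from differentiating $V=\mathcal T_\theta V+r$.

Finally, $\dot L=\langle\hat\xi,\dot q\rangle_n-\alpha t^{-1}\langle r,\dot r\rangle$. Using (9) with $h=\dot r$ and (10) with $h=r$ gives (11). □

## B Proof of Theorem 1

Put $\vartheta=\theta-\theta_0$, $\Delta=P-P^*$ and

$$e=|\vartheta|+\zeta+(1-\iota)\|\Delta\|_\nu.$$

The symbol $\mathcal R$ denotes any term that is

$$O\big(e^2+(t\lambda+n^{-1/2})(|\vartheta|+n^{-1/2})\big).$$

Derivatives of $Q^*$ mean derivatives of $\theta\mapsto Q_{\theta,P^*}$ at $\theta_0$. Differentiating the Bellman equation shows that the first derivative agrees with that of $Q_\theta$. In particular $\dot P^*:=\partial_jP_{\theta_0}=\Sigma\dot Q^*$.

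Let $g=n^{-1}\sum_ig_i$, so that $\langle g,h\rangle=\langle\xi,Bh\rangle_n$. We use two bounds on $g$ throughout:

$$\|g\|\lesssim\eta,\qquad|\langle g,h\rangle|\le C\|h\|_{L^1(\nu)}.$$

**Step 1: Consistency.** Let $q^0$ be the value of $q$ at $r=0$. It equals $Q_{\theta,P}$ if $\iota=0$ and $Q_\theta$ if $\iota=1$. By (9) and Lemma A.1(a), $\|r\|\lesssim t\sqrt\lambda$. With (12), this gives $\|q-q^0\|_\nu+\omega_n\|r\|^2\lesssim t\lambda$.

Since $P^*$ is bounded away from zero, $\mathrm{KL}(P\|P^*)\le C|\Delta|^2$. Hence (3) and (4) give $\|Q_{\theta,P}-Q_{\theta,P^*}\|_\nu\le C\|\Delta\|_\nu$.

It follows that $L$ is uniformly within $o_p(1)$ of the sample log-likelihood of $P_\theta$ if $\iota=1$. The same holds with $\Psi_\theta(P^*)$ in place of $P_\theta$ if $\iota=0$ and $\|\Delta\|_\nu=o_p(1)$. These log-likelihoods have bounded summands that are Lipschitz in $\theta$, so they obey a uniform law of large numbers. By Assumption 1, any $o_p(1)$-maximizer of $L$ is consistent.

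**Step 2: Size of the fitted residual.** We have $\|q^0-Q^*\|_\nu\le Ce$. Equations (9) and (12) and Lemma A.1 give

$$\|r\|\lesssim t\eta+t\sqrt\lambda\|q-Q^*\|_\nu,\qquad\|q-Q^*\|_\nu\lesssim e+\sqrt\lambda\|r\|.$$

Since $t\lambda\to0$,

$$\|q-Q^*\|_\nu+\|\Delta\|_\nu+\sqrt\lambda\|r\|\lesssim e.\tag{13}$$

Thus $\hat\xi-\xi$, $\hat\Sigma-\Sigma$, $D|r|$, $Q_{\theta,P}-Q^*$ and $\dot Q_{\theta,P}-\dot Q^*$ are all $O(e)$ in $L^2(\nu)$. Taylor's theorem, Proposition 1 and the Cauchy–Schwarz inequality give the following expansions, each with error $O(e^2)$ in $L^1(\nu)$:

$$\begin{aligned}
Q_{\theta,P}&\approx Q^*+\nabla Q^*\vartheta,\\
B_Pr&\approx Br,\\
\sigma(q)&\approx P^*+\Sigma(\nabla Q^*\vartheta+Br),\\
\dot Q_{\theta,P}&\approx\dot Q^*+\nabla\dot Q^*\vartheta+B[\Delta\cdot\dot Q^*].
\end{aligned}\tag{14}$$

By (2), we also have

$$|\langle\hat\xi,B_Ph\rangle_n-\langle g,h\rangle|\lesssim e\|D|h|\|_\nu.\tag{15}$$

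Together with (9) and Lemma A.1(a), this gives

$$\|r-tg\|\lesssim t\sqrt\lambda\,e.\tag{16}$$

**Step 3: The quadratic form that carries the bias.** Let $Mh=\dot P^*\cdot Bh$, which is a bounded operator on $L^2(\mu)$. Given the states, the $g_i$ are independent and centered. So $\langle g,Mg\rangle$ has conditional mean $b_{n,j}/n$.

Its diagonal part has conditional variance at most $C\chi_n^2/n^3\le C\lambda\eta^2/n$. Since $\langle g_i,Mg_l\rangle=\xi_i\cdot(BMg_l)(X_i)$, its off-diagonal part has conditional variance at most

$$\frac C{n^3}\sum_l\mathbb E\big[\|BMg_l\|_n^2\mid X_1,\dots,X_n\big]\lesssim\frac{\lambda\eta^2}n.$$

By (16), $\langle g,M(r-tg)\rangle=O(\zeta e)$. Therefore

$$\langle g,Mr\rangle=t\,b_{n,j}/n+O(e^2+n^{-1/2}e).\tag{17}$$

**Step 4: The cancellation.** We claim that for each predetermined $w$,

$$\langle w,Br\rangle_n=\mathcal R.\tag{18}$$

For large $n$, a Neumann series defines the predetermined function $\tilde w=(I+t\Sigma BB^\dagger)^{-1}w$. Put $v=B^\dagger\tilde w$, so that $w=\tilde w+t\Sigma Bv$. By Lemma A.1(c),

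$$\langle\tilde w,Br\rangle_n=\langle v,r\rangle+\langle h_0,r\rangle,$$

where $\|h_0\|\lesssim\eta$ and $h_0$ depends only on the sampled states.

By (16), $\langle h_0,r\rangle=t\langle\xi,Bh_0\rangle_n+O(\zeta e)$. Given the states, the first term is centered, with variance at most $Ct^2\|Bh_0\|_n^2/n\lesssim\zeta^2/n$. Hence $\langle h_0,r\rangle=\mathcal R$.

For the other term, use (9), then (2), then (9) again:

$$\langle v,r\rangle=t\langle\hat\xi,Bv\rangle_n+\langle r,\Delta\cdot Bv\rangle.$$

The last term is $O(e^2)$ because $Bv$ is bounded. Expand $\hat\xi$ by (14) and use $\langle\xi,Bv\rangle_n=O_p(n^{-1/2})$. This gives

$$\langle v,r\rangle=-t\langle\Sigma Bv,Br\rangle_n+\mathcal R.$$

Thus $\langle\tilde w+t\Sigma Bv,Br\rangle_n=\mathcal R$, which is (18).

**Step 5: The derivative of the fit.** Define $\bar q=(I+tBB^\dagger\Sigma)^{-1}\dot Q^*$, $w=\Sigma\bar q$ and $\bar v=-tB^\dagger w$. Then $w$ is predetermined, $\bar q=\dot Q^*+B\bar v$, and $\|\bar q-\dot Q^*\|_\infty\le Ct$. By (10) and (2),

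$$\dot q-\bar q=(\dot Q_{\theta,P}-\dot Q^*)+B_P[\Delta\cdot B\bar v]+B_P(\dot r-\bar v).$$

Hence $\|\dot q-\bar q\|_\nu\lesssim e+\sqrt\lambda\|\dot r-\bar v\|$. For $\|h\|=1$, equations (2), (9) and (10) give

$$\begin{aligned}
\langle\bar v-\dot r,h\rangle={}&tH(\dot q-\bar q,B_Ph)+t\langle(\hat\Sigma-\Sigma)\bar q,B_Ph\rangle_n\\
&+t\Big\{\langle w,B_Ph\rangle_n-\int w\cdot B_Ph\,d\tilde\pi\Big\}\\
&+t\langle B^\dagger w,\Delta\cdot B_Ph\rangle-\iota\langle r,\bar q\cdot\hat\Sigma B_Ph\rangle.
\end{aligned}$$

The five terms are of orders $t\sqrt\lambda\|\dot q-\bar q\|_\nu$, $t\sqrt\lambda e$, $t\eta$, $te$ and $\|r\|$, respectively. Multiplying by $\sqrt\lambda$ and using (13) gives $\|\dot q-\bar q\|_\nu\lesssim e+t\lambda\|\dot q-\bar q\|_\nu$. Therefore

$$\|\dot q-\bar q\|_\nu\lesssim e.\tag{19}$$

**Step 6: Expansion of the outer score.** For a policy $P'$, define

$$\Gamma_j(P')=\langle g,(P'-P^*)\cdot\dot Q^*\rangle.$$

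By (14), the first term of (11) equals

$$\bar\psi_j-\langle\dot P^*,\nabla Q^*\vartheta\rangle_n-\langle\dot P^*,Br\rangle_n+\langle\xi,\nabla\dot Q^*\vartheta\rangle_n+\Gamma_j(P)+O(e^2).$$

By (18) and Chebyshev's inequality, this is $\bar\psi_j-(\mathcal I\vartheta)_j+\Gamma_j(P)+\mathcal R$.

For the second term of (11), equations (19), (14) and (15) give

$$H(\dot q,B_Pr)=\langle\Sigma\bar q,Br\rangle_n-\iota\langle g,\Sigma\bar q\cdot Br\rangle+O(e^2).$$

The first part is $\mathcal R$ by (18). In the second part, replacing $\bar q$ by $\dot Q^*$ costs $O(t\eta\|r\|)=O(e^2)$ and leaves $\langle g,Mr\rangle$. By (17),

$$\nabla L(\theta)=\bar\psi-\mathcal I\vartheta+\Gamma(P)+\iota(1-\alpha)\,t\,b_n/n+\mathcal R.\tag{20}$$

It remains to evaluate $\Gamma$ at the two policy updates. The vector $\langle g,\dot P^*\cdot\nabla Q^*\rangle$ is an average of bounded, independent, centered terms, so it is $O_p(n^{-1/2})$. Hence (14) and (17) give

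$$\begin{aligned}
\Gamma(\sigma(q))&=t\,b_n/n+O(e^2+n^{-1/2}e),\\
\Gamma(\Psi_\theta(P))&=O(e^2+n^{-1/2}e).
\end{aligned}\tag{21}$$

**Step 7: Solving the first-order condition.** Let $\mathcal E$ denote any term that is $O_p(\zeta^2)+o_p(n^{-1/2})$. Suppose that a consistent estimator satisfies

$$0=\bar\psi-\mathcal I\vartheta+c\,t\,b_n/n+O\big((|\vartheta|+t\lambda+n^{-1/2})|\vartheta|\big)+\mathcal E.\tag{22}$$

Both $t|b_n|/n$ and $\zeta^2$ are $O(t\eta^2)$, so $|\vartheta|\lesssim n^{-1/2}+t\eta^2$. The $O(\cdot)$ term in (22) is then of order

$$(t\lambda+n^{-1/2})(n^{-1/2}+t\eta^2)=\zeta^2+o(n^{-1/2}).$$

Thus (22) implies (8), and also $|\vartheta|^2=\mathcal E$.

*Full penalty.* Here $P=\sigma(q)$. By Step 1 the estimator is consistent, and hence interior with probability tending to one. Equations (20) and (21) give (22) with $c=1+(1-\alpha)=2-\alpha$.

*First iteration.* Assumption 4 gives $\|P^0-P^*\|_\nu=o_p(n^{-1/4})$. In Design I this uses $\mathbb E\nu\le C\mu$ and Markov's inequality conditional on $P^0$. Given $P^0$ and the states, $\Gamma(P^0)$ is centered, with variance at most $C\|P^0-P^*\|_\nu^2/n$. So $\Gamma(P^0)=o_p(n^{-1/2})$, and Step 1 and (20) give (22) with $c=0$. At the estimate, $e^2=\mathcal E$.

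*Later iterations.* Suppose that $e^2=\mathcal E$ at the estimate from iteration $k-1$. Under either update, Step 2 gives $\|P^{k-1}-P^*\|_\nu^2=\mathcal E$. By (21),

$$\Gamma(P^{k-1})=c\,t\,b_n/n+\mathcal E,$$

with $c=1$ for update (c) and $c=0$ for the model update. Step 1 and (20) then give (22) at iteration $k$, and again $e^2=\mathcal E$. This completes the induction.

*Same-sample first stage.* If $\sup_x|P^0-P^*|=o_p(n^{-1/4})$, then $\Gamma(P^0)=o_p(n^{-1/4})$ without any independence. Equation (20) gives $|\hat\theta^1-\theta_0|=O_p(\zeta^2)+o_p(n^{-1/4})$. So $e^2=\mathcal E$ at the first iteration, which is all that the induction requires. □

## C Proof of Proposition 2

Let $r'$ be the residual of an approximate inner solution. Strong concavity gives $\omega_n\|r'-r\|^2=o(n^{-2})$. By (12) and Lemma A.1(a), $\|q'-q\|_\nu=o_p(n^{-1})$, uniformly in $\theta$. The updated policy, and its value of $\Gamma$, therefore change by $o_p(n^{-1})$.

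The outer criterion equals $\alpha$ times the inner objective plus $(1-\alpha)\ell_n$, so it also changes by $o_p(n^{-1})$. The computed estimate $\check\theta$ is thus an $o_p(n^{-1})$-maximizer of the exact $L$, and is consistent by Step 1.

Let $\theta'$ maximize $L(\theta)-|\theta-\check\theta|^2$. Then $|\theta'-\check\theta|^2\le L(\theta')-L(\check\theta)=o_p(n^{-1})$, and

$$\nabla L(\theta')=2(\theta'-\check\theta)=o_p(n^{-1/2}).$$

The proofs of both theorems use the first-order condition only to this accuracy.

For existence, Hornik [1991, Theorem 1] shows that one-hidden-layer networks with a bounded nonconstant activation are dense in $L^2(\mu)$ for every finite measure $\mu$. A suitable difference of two ReLUs is such an activation. The inner objective is continuous and $\{\hat V_\theta:\theta\in\Theta\}$ is compact in $L^2(\mu)$, so one finite width serves for all $\theta$. □

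## D Proof of Theorem 2

**Step 1: The assumptions and part (a).** By symmetry, $V_\theta$ is constant, and so is the value of the policy $P^*$ at any $\theta$. Hence both $P_\theta$ and $\Psi_\theta(P^*)$ repeat the previous action with probability $p(\theta)$, and Assumption 1 holds. Assumptions 2 and 3 hold with

$$D((s,z),\cdot)=(\delta_{(1,z)}+\delta_{(-1,z)})/(1-\beta).$$

Let $h_z(s,z')=s\mathbf 1\{z'=z\}$. Then $\|h_z\|^2=1/m$ and $T_{P^*}h_z=\varrho h_z$, so $(Bh_z)_a(s,z')=\gamma a\mathbf 1\{z'=z\}$. The orthogonal complement of the $h_z$ consists of functions of $z$ alone, which $B$ maps to action-independent vectors. Since $\partial_\theta P_{\theta_0}(a\mid s,z)=\mathcal I\,as$,

$$g_i=m\gamma(A_i-\varrho S_i)h_{Z_i},\qquad Mh_z=2\gamma\mathcal I\,h_z.$$

The conditional variance of $A_i$ is $4\mathcal I$, so $b_n=8m\gamma^3\mathcal I^2$. The $O_p$ term in (8) is $o_p(m/(n\omega_n))$ because $\omega_n\gg\lambda$. This proves (a).

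**Step 2: Reduction to cells.** Let $P^0=P^*$. The optimal residual has the form $r=\sum_zy_zh_z/(2\gamma)$, where $y_z$ maximizes $l_z(\theta,y)-y^2/(2\tau)$, with

$$l_z(\theta,y)=\sum_{i:Z_i=z}\log p\big(A_i(\theta S_i+y)\big),\qquad\tau=\frac{2\gamma^2m}{n\omega_n}.$$

Lemma A.1(a) with $h=h_z$ gives $\max_zN_z\lesssim n\lambda/m$. Hence $\epsilon:=\tau\max_zN_z=o_p(1)$.

**Step 3: Expansion within a cell.** Drop the index $z$. Put $U=\sum_iS_i$ and

$$G(\theta)=l_y(\theta,0)=\tfrac12\sum_i\{A_i-(2p(\theta)-1)S_i\},$$

with sums over the cell. The first-order condition is $y=\tau l_y$, and concavity gives $|y|\le\tau|G|\le\tau N$. Implicit differentiation yields

$$\frac{dl}{d\theta}=l_\theta+\frac{y\,l_{y\theta}}{1-\tau l_{yy}}.$$

The function $p'$ is even. With $p'$ and $p''$ evaluated at $\theta$, Taylor's theorem gives

$$\begin{aligned}
l_{yy}&=-Np'+O(N|y|),\\
l_{y\theta}&=-Up'-Np''y+O(Ny^2),\\
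l_\theta&=l_\theta(\theta,0)-Up'y-\tfrac12Np''y^2+O(N|y|^3),\\
y&=\tau G/(1+\tau Np')+O(\tau Ny^2).
\end{aligned}$$

Substituting, uniformly over cells and $\theta$,

$$\frac{dl}{d\theta}=l_\theta(\theta,0)-\tau\,\frac{p'(2+\tau Np')}{(1+\tau Np')^2}\,UG-\Big(\frac32p''+O(\epsilon)\Big)\tau^2NG^2.\tag{23}$$

**Step 4: Summation.** Sum (23) over cells and divide by $n$. All moments below are conditional on the states.

The first term gives $\bar\psi-\{p(\theta)-p(\theta_0)\}$.

The second sum is centered at $\theta_0$, with variance at most $C\tau^2n^{-2}\sum_zN_z^3\le C\epsilon^2/n$. It is $C\epsilon$-Lipschitz in $\theta$.

For the third, let $\Xi=\tau^2n^{-1}\sum_zN_z^2$. At $\theta_0$, the sum $\tau^2n^{-1}\sum_zN_zG_z^2$ has mean $\mathcal I\,\Xi$ and variance at most $C\tau^4n^{-2}\sum_zN_z^4\le C\epsilon^4/n$. It is $C\epsilon^2$-Lipschitz in $\theta$.

The estimator $\hat\theta^1$ is consistent, and $p''(\theta_0)=-\varrho\mathcal I$. Its first-order condition therefore reads

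$$0=\bar\psi-(\mathcal I+o_p(1))(\hat\theta^1-\theta_0)+\Big(\frac32\varrho\mathcal I^2+o_p(1)\Big)\Xi+o_p(n^{-1/2}).$$

Solving and substituting $\tau$ gives the expansion in (b).

Finally, $n^{-1}\sum_zN_z^2\ge\max(1,n/m)$, and its expectation is at most $1+n/m$. Thus $\sqrt n\,\Xi=o_p(1)$ if and only if $\omega_n^{-2}(mn^{-1/2}+m^2n^{-3/2})\to0$, which is the stated condition. □
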